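# A limit theorem for the maximum of Hotelling's $T^2$-statistics over overlapping groups, with applications to global tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null distribution of the maximum of $m$ Hotelling's $T^2$-statistics is studied when the groups of variables overlap in an arbitrary pattern. Under a finite third moment, $\log m=o(n^{1/3})$ and weak dependence between the variables, it is approximated by the extreme value law of $\theta m$ independent statistics, where $\theta$ is an explicit solid angle. For uncorrelated variables, $\theta$ is the average Dirichlet measure of polytopes determined by the overlap counts. The theorem also covers sparse factor models, including their critical cases. As applications, the limiting size of the maximum-type global test is found, a necessary and sufficient condition for its validity is given, and a corrected test is proposed. For independent normal variables, the same polytopes are shown to give the exact detection boundary.

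## 1. Introduction

Let $\mu_1$ and $\mu_2$ be the mean vectors of $p$ variables in two populations, and let $I_1,\dots,I_m$ be distinct groups of $d$ variables each. The hypotheses
$$H_{0i}:\ \mu_{1,I_i}=\mu_{2,I_i},\qquad 1\le i\le m,$$
are usually examined with two-sample Hotelling's statistics $T_i^2$. Their intersection $H_0$ is tested against sparse alternatives with $M_n=\max_iT_i^2$. In many problems, one variable belongs to a large number of groups.

- *Gene sets.* If each pair of genes joined in an interaction network is tested, then $d=2$ and a gene enters as many tests as it has partners.
- *Brain connectivity.* If the variables are the connections among $N$ regions and each triangle of regions is tested, then $d=3$, $m=\binom N3$, and every variable enters $N-2$ tests.

Let $n$ be the total sample size, and put
$$y_m(x)=2\log m+(d-2)\log\log m+x,\qquad \lambda(x)=e^{-x/2}/\Gamma(d/2).$$
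Under $H_0$, a finite $(3+\delta)$th moment and $\log m=o(n^{1/3})$, Liu and Shao (2013) proved that
$$\mathsf P(M_n<y_m(x))\to e^{-\lambda(x)},\tag{1.1}$$
and they constructed a global test of asymptotic size $\alpha$. They assume that, apart from $o(m)$ groups, the canonical correlations between groups stay away from one. They also assume that each variable is appreciably correlated with only $m^{o(1)}$ others. For related results with $d=1$, see Cai, Liu and Xia (2014) and Feng et al. (2022).

Two groups with a common variable have a canonical correlation equal to one, so these results do not cover the examples above. At the other extreme, when all $d$-subsets of independent variables are scanned, the maximum is a sum of $d$ extreme order statistics and (1.1) fails [Fan, Shao and Zhou (2018)]. This raises the question:

> what is the size of the global test when the groups overlap, and which features of the overlap determine it?

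We answer it with no condition on the pattern of overlap. For a set $A$ contained in some group, let
$$m_A=\operatorname{Card}\{i:A\subset I_i\},\qquad h(A)=1-\frac{\log m_A}{\log m}.$$
Attach to the $i$th group the polytope
$$\mathcal P_i=\Big\{a\in[0,\infty)^{I_i}:\ \sum_{v\in A}a_v\le h(A)\text{ for all }A\subset I_i\Big\}.$$
For uncorrelated variables, our main theorem reads
$$\mathsf P(M_n<y_m(x))-e^{-\theta_m\lambda(x)}\to0,\qquad \theta_m=\frac1m\sum_{i=1}^m\mathsf P(U\in\mathcal P_i),\tag{1.2}$$
where $U$ has the Dirichlet$(\frac12,\dots,\frac12)$ distribution. The test therefore has size $1-(1-\alpha)^{\theta_m}+o(1)$. For pairs in a network of degree $m^\rho$, $\theta_m\to1-\frac4\pi\arcsin\sqrt\rho$. For triangles, $\theta_m\to\sqrt6-2$.

The reason is as follows. Given that $T_i^2$ is near $2\log m$, its total is divided among the $d$ variables in the random proportions $U$. There are only $O(m/m_A)$ sets shared as widely as $A$, so with high probability none of them contributes much more than $2\log(m/m_A)$. Exceedances with $U\notin\mathcal P_i$ thus count in the expected number of exceedances but do not occur. We show that the others occur in isolation.

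The closest earlier results concern scalar Gaussian fields with a specific structure. Heiny, Jiang, Pham and Qi (2026) used truncation and Poisson approximation for a field indexed by all pairs. Upper constraints on partial sums are a standard device for generalized random energy models [Bovier and Kurkova (2004), Bolthausen and Kistler (2006)], and we borrow that idea. In those models, a factor strictly between zero and one appears only at critical parameters. For $d\ge2$ the direction of an exceedance is random, and such a factor appears over whole ranges of parameters.

Section 2 states the limit theorem for a model that includes correlated variables and latent factors. Section 3 treats the size, correction and power of the global test. Section 4 gives examples in closed form, and Section 5 contains the proofs.

## 2. A limit theorem for the maximum of Hotelling's $T^2$-statistics

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples of i.i.d. copies of $p$-dimensional vectors $X$ and $Y$, and let $n=n_1+n_2$. Fix integers $K\ge d\ge1$. For $1\le i\le m$, let $I_i$ be a set of at most $K$ variables and $B_i$ a $d\times|I_i|$ matrix of rank $d$. Put
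$$X^i=B_iX_{I_i},\qquad Y^i=B_iY_{I_i}.$$
Only these vectors need be observed, so the coordinates of $X$ and $Y$ may be latent factors. We call the groups *plain* if the $I_i$ are distinct sets of size $d$ and each $B_i$ is the identity, as in Section 1.

The null hypothesis $H_0$ is that $\mathsf EX^i=\mathsf EY^i$ for all $i$. Let $V_{i1},V_{i2}$ be the sample covariance matrices of the $i$th group, with divisors $n_1,n_2$, and define
$$T_i^2=(\bar X^i-\bar Y^i)'\big(V_{i1}/n_1+V_{i2}/n_2\big)^{-1}(\bar X^i-\bar Y^i).$$
We set $T_i^2=0$ if the matrix is singular.

Let $\Omega=\operatorname{Cov}(X)+(n_1/n_2)\operatorname{Cov}(Y)$, with the variables scaled so that $\Omega$ has unit diagonal. Write $\Omega_A$ for a principal submatrix. For $Z\sim N(0,\Omega)$, put
$$\Sigma_i=B_i\Omega_{I_i}B_i',\qquad G_i=\Sigma_i^{-1/2}B_iZ_{I_i},\qquad Q_A=Z_A'\Omega_A^{-1}Z_A.$$
A nonempty set $A$ is *shared* if $m_A\ge2$. Let $\mathcal A_i$ be the family of shared subsets of $I_i$. For $A\in\mathcal A_i$, let $\Pi_{i,A}=\operatorname{Cov}(\mathsf E(G_i\mid Z_A))$. Its nonzero eigenvalues are the squared canonical correlations between $G_i$ and $Z_A$. For plain groups, it is a projection of rank $|A|$.

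In the following conditions, $c_0$ and $\kappa$ are positive constants. The distributions and the groups may depend on $n$.

**(A1)** $n_1\asymp n_2$, $m\to\infty$ and $\log m=o(n^{1/3})$. Each $\operatorname{Cov}(X^i)$ is positive definite and $\mathsf E\|\operatorname{Cov}(X^i)^{-1/2}(X^i-\mathsf EX^i)\|^3\le\kappa$. The same holds for $Y^i$.

**(A2)** $\lambda_{\min}(\Omega_{I_i\cup I_j})\ge c_0$ for all $i,j$. For some positive $\gamma=o(1/\log m)$, each row of $\Omega$ has at most $D$ entries larger than $\gamma$ in absolute value.

**(A3)** One of the following holds.

- (a) The groups are plain and $\log D=o(\log m)$.
- (b) $c_0\le\operatorname{tr}\Pi_{i,A}\le d-c_0$ for all $i$ and $A\in\mathcal A_i$, and $\log D=o(\sqrt{\log m})$.

Condition (A2) limits the dependence between variables, not between groups. The counts $m_A$ are unrestricted. The trace bounds in (b) exclude two known sources of other limits: a weak common factor [Mittal and Ylvisaker (1975)] and nearly identical statistics [Hsing, Hüsler and Reiss (1996)].

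Define
$$\theta_m=\frac1m\sum_{i=1}^m\mathsf P\Big(Q_A\le2\log\frac m{m_A}\text{ for all }A\in\mathcal A_i\ \Big|\ \|G_i\|^2=2\log m\Big).\tag{2.1}$$

**Theorem 2.1.** *Under $H_0$ and (A1)–(A3),*
$$\mathsf P(M_n<y_m(x))-\exp\{-\theta_m\lambda(x)\}\to0$$
*uniformly for $x$ in bounded sets.*

**Remark 2.1.** For plain groups, the $i$th term of (2.1) is the solid angle
$$\mathsf P\big(\omega'\Pi_{i,A}\,\omega\le h(A)\text{ for all }A\in\mathcal A_i\big),\tag{2.2}$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^d$. It depends only on the counts $m_A$ and the correlations within $I_i$. If those correlations vanish, taking $U_v=\omega_v^2$ gives (1.2). For disjoint groups, $\theta_m=1$.

## 3. Global testing

Let $F_{n_1,n_2}(y)$ be the probability that the two-sample statistic is at least $y$ when both populations are $d$-dimensional standard normal. The test of Liu and Shao (2013) is
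$$\Phi^*_\alpha=I\{M_n\ge y_n(\alpha)\},\qquad \exp\{-mF_{n_1,n_2}(y_n(\alpha))\}=1-\alpha,\tag{3.1}$$
where $0<\alpha<1$.

For plain groups, we correct it as follows. Evaluate (2.2) with $V_{i1}+(n_1/n_2)V_{i2}$ in place of $\Omega_{I_i}$, taking the value one if this matrix is singular. Let $\hat\theta_m$ be the average over $i$. The test $\hat\Phi_\alpha$ is defined by (3.1) with $\hat\theta_mm$ in place of $m$.

### 3.1. The size of the test

**Theorem 3.1.** *Under $H_0$ and (A1)–(A3),*
$$\mathsf P(\Phi^*_\alpha=1)=1-(1-\alpha)^{\theta_m}+o(1).$$
*If the groups are plain and $\liminf\theta_m>0$, then $\mathsf P(\hat\Phi_\alpha=1)\to\alpha$.*

The two extreme cases have simple descriptions. Write $m_v=m_{\{v\}}$, and let
$$\iota_i=\min_{\varnothing\ne A\subsetneq I_i}\{h(A)+h(I_i\setminus A)-1\}_+ .$$
Thus $\iota_i$ is small when $m_Am_{I_i\setminus A}\ge m^{1-o(1)}$ for some $A$, as happens when the family of groups is a Cartesian product.

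**Theorem 3.2.** *Assume $H_0$, (A1), (A2), (A3)(a) and $d\ge2$.*

(i) *$\mathsf P(\Phi^*_\alpha=1)\to\alpha$ if and only if $\sum_vm_v\log m_v=o(m\log m)$.*

(ii) *Suppose that the variables within each group are uncorrelated. Then $\mathsf P(\Phi^*_\alpha=1)\to0$ if and only if $\sum_i\iota_i=o(m)$.*

### 3.2. The location of $M_n$

When $\theta_m\to0$, the centering $y_m(0)$ is too large. We determine by how much under the following condition.

**(A4)** The groups are plain, $X$ and $Y$ are normal with independent nondegenerate coordinates, $n_1\asymp n_2$, $m\to\infty$ and $\log m=o(n^{1/3})$.

Call the family of groups *regular* if it has two properties. First, the variables fall into $d$ classes, and every group has one variable from each class. Second, there is a fixed function $g$ on the subsets of $\{1,\dots,d\}$, positive on singletons, such that $m_A\asymp m^{1-g(C)}$ uniformly over the subsets $A$ of groups. Here $C$ is the set of classes met by $A$.

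For a regular family, let $q$ be the largest number of blocks in a partition $C_1,\dots,C_q$ of $\{1,\dots,d\}$ with $\sum_lg(C_l)=1$.

**Theorem 3.3.** *Assume $H_0$ and (A4).*

(i) *For every family of groups,*
$$-d\log\log m-O_{\mathsf P}(1)\le M_n-2\log m\le(d-2)\log\log m+O_{\mathsf P}(1).$$

(ii) *For a regular family, $M_n=2\log m+(d-2q)\log\log m+O_{\mathsf P}(1)$.*

Products of $q$ equally large families of disjoint sets show that every $1\le q\le d$ occurs. Both bounds in (i) are therefore attained. In this sense, overlap can reduce the effective number of tests to order $m/(\log m)^{d-1}$, and no further.

### 3.3. Power result for $\Phi^*_\alpha$

With the scaling of Section 2, let $\nu=\sqrt{n_1}(\mathsf EX-\mathsf EY)$. Theorem 3.5 of Liu and Shao (2013) gives consistency when $\|\nu_{I_i}\|^2\ge(2+\epsilon)\log m$ for some $i$. Under overlap, a much weaker signal can suffice.

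**Theorem 3.4.** *Assume (A4), and fix $\epsilon>0$.*

(i) *If $\|\nu_A\|^2\ge2(h(A)+\epsilon)\log m$ for some subset $A$ of a group, then $\mathsf P(\Phi^*_\alpha=1)\to1$.*

(ii) *Let $J$ be a set of at least $\epsilon m$ indices. For $i\in J$, let $\nu^i$ be supported on $I_i$, with $\|\nu^i_A\|^2\le2(h(A)-\epsilon)\log m$ for all nonempty $A\subset I_i$. Then there are alternatives with $\nu=\nu^i$, $i\in J$, against which the average power of any test exceeds its size by at most $o(1)$.*

Thus the detection boundary for $(\nu_v^2/(2\log m))_{v\in I_i}$ is the outer boundary of $\mathcal P_i$. The test $\Phi^*_\alpha$ attains it without using the counts $m_A$.

## 4. Examples

In this section the variables are independent. The values given are limits, and no rate of convergence is claimed.

*Pairs.* Let the groups be the edges of a regular graph of degree $m^{\rho+o(1)}$, where $0\le\rho\le1/2$. Since $U_1$ has the arcsine law,
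$$\theta_m\to\mathsf P(\rho\le U_1\le1-\rho)=1-\tfrac4\pi\arcsin\sqrt\rho .$$
Every value in $[0,1]$ occurs.

*Triples.* Let $d=3$. Suppose that two groups share at most one variable and that each variable lies in $m^{\rho+o(1)}$ groups, where $\rho\le1/2$. Each $\sqrt{U_v}$ is uniform on $[0,1]$, and the events $\{U_v>1-\rho\}$ are disjoint. Hence $\theta_m\to3\sqrt{1-\rho}-2$. For the triangles of Section 1, $\rho=1/3$ and a nominal $5\%$ test has limiting size $2.28\%$. For Steiner triple systems, $\rho=1/2$ and the limiting size is $0.62\%$.

*Common factors.* Let $d=2$, and divide the groups into blocks whose sizes are of order $m^\rho$. Suppose that the $k$th coordinate of each group has loading $\sqrt{r_k}$ on the $k$th factor of its block and loading $\sqrt{1-r_k}$ on a private variable. If $0<r_2<r_1<1$, then
$$\theta_m\to\frac2\pi\arcsin\sqrt{\frac{1-\rho-r_2}{r_1-r_2}},\qquad 1-r_1\le\rho\le1-r_2.$$
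If $r_1=r_2=r$, this gradual transition becomes a jump from one to zero, with the value $1/2$ at $\rho=1-r$.

*A scalar critical case.* Let $d=1$ and $G_{kl}=\sqrt r(Z_k+Z_l)+\sqrt{1-2r}\,Z_{kl}$ for $1\le k<l\le N$. Suppose that $r\to1/2$ and $(1-2r)\sqrt{\log N}\to b\in[0,\infty]$.

Given $G_{kl}=u:=\sqrt{2\log m}$, the vector $(Z_k-\sqrt r\,u,\ Z_l-\sqrt r\,u)$ converges in law to $(\zeta,-\zeta)/\sqrt2$, where $\zeta$ is standard normal. Also $\sqrt{2\log(N/2)}-\sqrt r\,u\to b/\sqrt2$. Therefore
$$\theta_m\to\mathsf P(|\zeta|\le b).$$
Heiny et al. (2026) proved that $\max G_{kl}$ has the same limit as for independent variables when $(1-2r)\sqrt{\log N}/\log\log N\to\infty$. In their Remark 3.2 they conjecture that this extends to $(1-2r)\log N\to\infty$. The case $b=0$, with Proposition 5.1 below, shows that it does not.

## 5. Proof of main results

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the group. We write
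$$u=\sqrt{2\log m},\qquad \ell=\log\log m,\qquad y=y_m(x),\qquad t_A=2\log(m/m_A).$$
We use $m\mathsf P(\chi^2_d\ge y)\to\lambda(x)$ and the bound
$$\mathsf P(\chi_K^2\ge t)\le Cu^Ke^{-t/2},\qquad 0\le t\le2u^2.\tag{5.1}$$

### 5.1. Proof of Theorem 2.1

For fixed $x$, the theorem follows from the next two propositions. Uniformity on bounded sets then follows from monotonicity in $x$.

**Proposition 5.1.** *If $m\to\infty$ and (A2) and (A3) hold, then*
$$\mathsf P\big(\max_i\|G_i\|^2<y\big)-e^{-\theta_m\lambda(x)}\to0.$$

**Proposition 5.2.** *Under $H_0$ and (A1), for any dependence between the groups,*
$$\mathsf P(M_n<y)-\mathsf P\big(\max_i\|G_i\|^2<y\big)\to0.$$

### 5.2. Proof of Proposition 5.1

Write $Z_v=\langle z_v,W\rangle$, where $W$ is standard normal in $\mathbb R^p$ and the $z_v$ are unit vectors. Let $P_A$ be the projection onto $H_A=\operatorname{span}\{z_v:v\in A\}$, so that $Q_A=\|P_AW\|^2$.

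We identify $G_i$ with the projection of $W$ onto a $d$-dimensional subspace $E_i\subset H_{I_i}$. Then $\Pi_{i,A}$ is the compression of $P_A$ to $E_i$, and
$$P_{I_i}W=\|G_i\|\omega_i+\eta_i .$$
Here $\omega_i$ is uniform on the unit sphere of $E_i$, and $\eta_i$ is standard normal on the orthogonal complement of $E_i$ in $H_{I_i}$. The variables $\|G_i\|,\omega_i,\eta_i$ are independent.

Put $Q^*_{i,A}=\|P_A(u\omega_i+\eta_i)\|^2$. The $i$th term of (2.1) equals $\mathsf P(Q^*_{i,A}\le t_A\text{ for all }A\in\mathcal A_i)$.

**Lemma 5.1.** *Let $\varepsilon\to0$. Let $s=o(u^2)$ in case (a) and $s=o(u)$ in case (b). Uniformly in $i$, $A\in\mathcal A_i$ and $t\in\mathbb R$,*
$$\mathsf P(\|P_A\omega_i\|^2>1-\varepsilon)\to0,\qquad \mathsf P(|Q^*_{i,A}-t|\le s)\to0.$$

*Proof.* It suffices to consider sequences $(i,A,t)$ along which $\Pi_{i,A}\to\Pi$. We have $0<\operatorname{tr}\Pi<d$, and
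$$Q^*_{i,A}=u^2\omega_i'\Pi_{i,A}\omega_i+2u\langle P_A\omega_i,\eta_i\rangle+O_{\mathsf P}(1).$$
If $\Pi$ is not a multiple of the identity, then $\omega'\Pi\omega$ has no atoms. Both $\|P_A\omega_i\|^2$ and $Q^*_{i,A}/u^2$ converge in law to it, which proves the claims. This covers case (a), where $\Pi$ is a projection.

Otherwise we are in case (b), and $\Pi$ is $r$ times the identity with $0<r<1$. The first claim is immediate. Given $\omega_i$, the variable $\langle P_A\omega_i,\eta_i\rangle$ is normal with variance $\omega_i'(\Pi_{i,A}-\Pi_{i,A}^2)\omega_i\to r(1-r)$. Since $s=o(u)$, the second claim follows. ∎

For a large constant $C_0=C_0(d,K)$, set
$$s=C_0(\log D+\ell),\qquad \varepsilon=(s/u^2)^{1/3},\qquad \delta=u\sqrt\gamma .$$
Then $\varepsilon,\delta\to0$, and Lemma 5.1 applies to fixed multiples of $s$ and $\varepsilon$. Let $\mathcal E_i$ be the event that
$$y\le\|G_i\|^2\le y+2\ell,\qquad \|\eta_i\|\le\sqrt s,$$
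$$Q_A\le t_A-s\ \text{ and }\ \|P_A\omega_i\|^2\le1-\varepsilon\quad\text{for all }A\in\mathcal A_i .$$
Let $\mathcal E_i^\circ\subset\mathcal E_i$ be the event that
$$y+\delta\le\|G_i\|^2\le y+\ell,\qquad \|\eta_i\|\le\sqrt s/2,$$
$$Q_A\le t_A-2s\ \text{ and }\ \|P_A\omega_i\|^2\le1-2\varepsilon\quad\text{for all }A\in\mathcal A_i .$$
Put $N=N(W)=\sum_iI(\mathcal E_i)$ and $\Lambda=\mathsf EN$.

*Step 1: truncation.* When $y\le\|G_i\|^2\le y+2\ell$ and $\|\eta_i\|\le\sqrt s$, we have
$$|Q_A-Q^*_{i,A}|\le3u\,\big|\|G_i\|-u\big|\le s.\tag{5.2}$$
Independence and Lemma 5.1 therefore give
$$\Lambda=\theta_m\lambda(x)+o(1).\tag{5.3}$$
We claim also that
$$\mathsf P\big(\mathcal E_j^\circ\text{ holds for every }j\text{ with }\|G_j\|^2\ge y-\delta\big)\to1.\tag{5.4}$$
Since $\sum_Am_A\le2^Km$, (5.1) gives
$$\mathsf P(Q_A>t_A+s\text{ for some shared }A)\le Cu^Ke^{-s/2}\sum_A\frac{m_A}m=o(1).$$
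Outside this event, suppose that $\|G_j\|^2\ge y-\delta$ and that $\mathcal E_j^\circ$ fails. One possibility is that $\|G_j\|^2\in[y-\delta,y+\delta)\cup(y+\ell,\infty)$, which has probability $o(1/m)$. Otherwise, by (5.2), either $\|\eta_j\|>\sqrt s/2$, or some $A\in\mathcal A_j$ satisfies
$$|Q^*_{j,A}-t_A|\le3s\quad\text{or}\quad\|P_A\omega_j\|^2>1-2\varepsilon .$$
These events have probability $o(1)$ and are independent of $\|G_j\|$. They occur together with $\|G_j\|^2\ge y$ with probability $o(1/m)$. Summing over $j$ proves (5.4).

*Step 2: truncated exceedances are isolated.* Call variables $v,w$ adjacent if $|\Omega_{vw}|>\gamma$. In particular, each variable is adjacent to itself. Write $j\sim i$ if some variable of $I_j$ is adjacent to one of $I_i$. If $A$ and $A'$ are subsets of groups with no adjacency between them, (A2) gives
$$\|P_AP_{A'}\|\le C\gamma.\tag{5.5}$$
We show that, uniformly in $i$,
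$$\sum_{j\sim i}\mathsf P(\mathcal E_j)=o(1),\qquad \sum_{j\sim i,\ j\ne i}\mathsf P(\mathcal E_j\mid Z_{I_i})=o(1)\ \text{ on }\mathcal E_i.\tag{5.6}$$

Each $j\sim i$ contains one of at most $KD$ variables $w$. If $m_w>me^{-s/2}$, then $\{w\}$ is shared and $t_{\{w\}}<s$, so $\mathcal E_j$ is empty. The first sum is thus at most $CDe^{-s/2}=o(1)$.

For the second sum, split $I_j$ into connected components under adjacency. Let $A(j)$ be the union of the components that contain a variable adjacent to $I_i$. Every variable of $A(j)$ is within $K$ steps of $I_i$. Hence $A(j)$ takes at most $CD^{K^2}$ values as $j$ varies.

Suppose first that $A=A(j)$ is shared. The set $J=I_j\setminus A$ has no adjacency to $A$ or to $I_i$. By (A2), $Q_{I_j}\le(1+C\gamma)(Q_A+Q_J)$. On $\mathcal E_j$ we have $Q_{I_j}\ge y$ and $Q_A\le t_A-s$, so
$$Q_J\ge2\log m_A+s/2.$$
Given $Z_{I_i}$, the vector $P_JW$ is normal in at most $K$ dimensions, with covariance at most the identity. On $\mathcal E_i$, its mean has norm at most $C\gamma u=o(1/u)$, by (5.5). Thus (5.1) yields
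$$\mathsf P(\mathcal E_j\mid Z_{I_i})\le Cu^Ke^{-s/4}/m_A.$$
At most $m_A$ indices $j$ have $A(j)=A$. The total contribution of this case is at most $CD^{K^2}u^Ke^{-s/4}=o(1)$.

Suppose next that $A(j)$ is not shared. Then $A(j)$ determines $j$, so there are at most $CD^{K^2}$ such indices. The set $I_i\cap I_j$ is empty or shared. Write $\omega_i=\sum_{v\in I_i}a_vz_v$. On $\mathcal E_i$, (A2) gives
$$\operatorname{dist}(\omega_i,H_{I_j})^2\ge c_0\sum_{v\in I_i\setminus I_j}a_v^2\ge\frac{c_0}K\operatorname{dist}(\omega_i,H_{I_i\cap I_j})^2\ge\frac{c_0\varepsilon}K .$$
Since $\sqrt s=\varepsilon^{3/2}u$ and $\ell/u\le\varepsilon^3u$, it follows that
$$\|P_{I_j}P_{I_i}W\|\le\|G_i\|\sqrt{1-c_0\varepsilon/K}+\sqrt s\le\sqrt y-c\varepsilon u .$$
Consequently,
$$\mathsf P(\mathcal E_j\mid Z_{I_i})\le\mathsf P(\chi_K^2\ge c^2\varepsilon^2u^2)=\mathsf P(\chi_K^2\ge c^2s/\varepsilon)\le Ce^{-s}.$$
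This case contributes at most $CD^{K^2}e^{-s}=o(1)$, and (5.6) is proved.

*Step 3: Poisson approximation.* We use the coupling approach of Barbour, Holst and Janson (1992). Fix $i$ with $\mathsf P(\mathcal E_i)>0$. Let $\zeta$ be independent of $W$ and have the law of $P_{I_i}W$ given $\mathcal E_i$. Then
$$W^*=W-P_{I_i}W+\zeta$$
has the law of $W$ given $\mathcal E_i$.

By (5.5), with probability $1-o(1)$ we have $\|P_{I_j}(W^*-W)\|\le C\gamma u=C\delta^2/u$ for all $j\not\sim i$. Such a perturbation cannot move $\|G_j\|^2$ from below $y-\delta$ to $y$ or above, and it maps $\mathcal E_j^\circ$ into $\mathcal E_j$. By (5.4), with probability $1-o(1)$ all indicators $I(\mathcal E_j)$ with $j\not\sim i$ agree at $W$ and $W^*$. Together with (5.6), this gives
$$\mathsf P\big(N(W^*)-1\ne N(W)\big)=o(1)$$
uniformly in $i$.

Let $\varphi(t)=\mathsf Et^N$. Uniformly on $[0,1]$,
$$\varphi'(t)=\sum_i\mathsf P(\mathcal E_i)\,\mathsf E(t^{N-1}\mid\mathcal E_i)=\Lambda\varphi(t)+o(1).$$
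Since $\varphi(1)=1$, we obtain $\mathsf P(N=0)=e^{-\Lambda}+o(1)$. The proposition follows from (5.3) and (5.4). ∎

### 5.3. Proof of Proposition 5.2

We need one marginal result. Let $L$ be the sum, over the two samples, of $n_l^{-1/2}$ times the standardized third moment in (A1). For $d\ge2$, Theorem 2.2(ii) of Liu, Shao, Shi and Xu (2026) states that, under equal means,
$$\Big|\frac{\mathsf P(T_i^2\ge t^2)}{\mathsf P(\chi_d^2\ge t^2)}-1\Big|\le C_d(1+t)^3L\qquad\text{if }t\ge0\text{ and }(1+t)^3L\le c_d .$$
For $d=1$, the corresponding bound is due to Chang, Shao and Zhou (2016). The choice of divisors in the sample variances changes $T_i^2$ only by a factor $1+O(1/n)$. Hence, uniformly in $i$,
$$m\mathsf P(T_i^2\ge y)\to\lambda(x).\tag{5.7}$$

We may assume that all means are zero. Define
$$\xi_k^i=\begin{cases}n_1^{-1/2}\Sigma_i^{-1/2}X_k^i,&k\le n_1,\\ -n_1^{1/2}n_2^{-1}\Sigma_i^{-1/2}Y^i_{k-n_1},&k>n_1.\end{cases}$$
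The vectors $\xi_k=(\xi_k^i)_{i\le m}$ are independent, and their sum has the covariance of $G=(G_i)_{i\le m}$. Also $\mathsf E\|\xi_k^i\|^3\le Cn^{-3/2}$. Put
$$\hat\xi_k^i=\xi_k^iI\{\|\xi_k^i\|\le1/u\},\qquad \hat S_i=\sum_k\hat\xi_k^i,\qquad \Delta=u^3/\sqrt n\to0.$$
For a fixed $b\ge1$, let $\beta=bu$ and $\psi(t)=\mathsf Ee^{\beta t\omega_1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^d$. For nonempty $J\subset\{1,\dots,m\}$, $\tau>0$ and $z\in(\mathbb R^d)^m$, put
$$H(z)=\sum_{i\in J}\frac{\psi(\|z_i\|)}{\psi(\tau)},\qquad f_{J,\tau}=\frac H{1+H}.$$
The next lemma is a relative-error form of the smooth maximum comparison used, for example, by Chernozhukov, Chetverikov and Kato (2013).

**Lemma 5.2.** *For fixed $b$, $\mathsf Ef_{J,\tau}(\hat S)=(1+O(\Delta))\,\mathsf Ef_{J,\tau}(G)$ uniformly in $J$ and $\tau$.*

*Proof.* The function $f=f_{J,\tau}$ is the logistic function of $\log H$. The first three derivatives of the logistic function are bounded by a constant times the function itself.

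The derivatives of $\log H$ in a direction $w$ are the cumulants of $\beta\omega'w_i$ under the law on pairs $(i,\omega)$ with weights proportional to $e^{\beta\omega'z_i}$. Let $\pi_i(z)$ be the marginal law of $i$. Then
$$\sum_i\|\nabla_if\|\le Cuf,\qquad \sum_{i,j}\|\nabla_{ij}^2f\|\le Cu^2f,\qquad |\partial_w^3f|\le Cu^3f\sum_i\pi_i\|w_i\|^3.\tag{5.8}$$
Write $\|w\|_\infty=\max_i\|w_i\|$. Moving $z$ by $w$ changes $f$ by a factor of at most $e^{\beta\|w\|_\infty}$, and each $\pi_i$ by a factor of at most $e^{2\beta\|w\|_\infty}$.

Let $g_k$ be independent centered normal vectors with the covariances of the $\xi_k$. By Jensen's inequality,
$$\mathsf Ee^{6\beta\|g_k\|_\infty}\le\Big(\sum_i\mathsf Ee^{6\beta(\log m)\|g_k^i\|}\Big)^{1/\log m}\le Ce^{Cu^4/n}\le C.$$
Moreover, $\beta\|\hat\xi_k\|_\infty\le b$, and
$$\|\mathsf E\hat\xi_k^i\|\le Cu^2n^{-3/2},\qquad \|\mathsf E\hat\xi_k^i\hat\xi_k^{j\prime}-\mathsf E\xi_k^i\xi_k^{j\prime}\|\le Cun^{-3/2}.$$
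Taylor's formula and (5.8), with the Cauchy–Schwarz inequality for the Gaussian remainder, now give
$$|\mathsf Ef(z+\hat\xi_k)-\mathsf Ef(z+g_k)|\le Cu^3n^{-3/2}f(z)\le\frac{C\Delta}n\,\mathsf Ef(z+g_k).$$
Replacing the $n$ summands one at a time proves the lemma. ∎

*Comparison of $\hat S$ with $G$.* Let $|\tau-\sqrt y|\le1/u$. The function $\log\psi$ is convex, vanishes at zero and has slope at most $\beta$. Also $\log\psi(\tau)\ge\beta\tau/2$. Hence every chord of $\log\psi$ on $[0,\infty)$ with an endpoint at $\tau$ has slope in $[\beta/2,\beta]$.

For $w\ge0$, $\mathsf P(\|G_i\|\ge\tau-w/u)\le Ce^{3w/2}/m$. Taking $b=4$, we get $\mathsf Ef_{\{i\},\tau}(G)\le C/m$. Lemma 5.2 and Markov's inequality then give
$$\mathsf Ef_{\{i\},\tau}(\hat S)\le C/m,\qquad \mathsf P(\|\hat S_i\|\ge\tau-w/u)\le Ce^{4w}/m.\tag{5.9}$$

Now take $b\ge20$ and $0<\epsilon<1$, and let $\Xi$ be either $\hat S$ or $G$. The chord bounds, the tail bounds above and $f\le\min(1,H)$ yield
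$$\frac{\mathsf P(\max_J\|\Xi_i\|\ge\tau+\epsilon/u)}{1+e^{-b\epsilon/2}}\le\mathsf Ef_{J,\tau}(\Xi)\le\mathsf P\big(\max_J\|\Xi_i\|\ge\tau-\epsilon/u\big)+\frac{C|J|}me^{-b\epsilon/4},$$
where $C$ does not depend on $b$ or $\epsilon$.

Apply this and Lemma 5.2 with $\tau=\sqrt y\pm\epsilon/u$, noting that $\mathsf P(|\|G_i\|-\sqrt y|\le2\epsilon/u)\le C\epsilon/m$. Letting $n\to\infty$, then $b\to\infty$, then $\epsilon\to0$, we obtain, uniformly in $J$,
$$\mathsf P\big(\max_J\|\hat S_i\|^2\ge y\big)-\mathsf P\big(\max_J\|G_i\|^2\ge y\big)=o(|J|/m).\tag{5.10}$$

*Comparison of $T_i^2$ with $\|\hat S_i\|^2$.* We show that, for fixed $\epsilon>0$ and uniformly in $i$,
$$\mathsf P(\|\hat S_i\|^2\ge y+\epsilon,\ T_i^2<y)=o(1/m).\tag{5.11}$$
Drop the index $i$, and let $f=f_{\{i\},\sqrt y}$ with $b=4$. Then $f(\hat S)\ge1/2$ when $\|\hat S\|^2\ge y$. Removing one or two summands changes $f(\hat S)$ by a bounded factor. So (5.9) gives
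$$\sum_k\mathsf Ef(\hat S)I\{\|\xi_k\|>1/u\}\le C\Delta/m.\tag{5.12}$$
For centered real variables $\zeta_k$, each a function of $\hat\xi_k$, we also have
$$\mathsf Ef(\hat S)\Big(\sum_k\zeta_k\Big)^2\le\frac Cm\Big\{\sum_k\mathsf E\zeta_k^2+u^2\Big(\sum_k\mathsf E|\zeta_k|\|\hat\xi_k\|\Big)^2\Big\}.\tag{5.13}$$
The diagonal terms are bounded as in (5.12). For $k\ne l$, put $S_0=\hat S-\hat\xi_k-\hat\xi_l$. Centering allows us to replace $f(\hat S)$ by
$$f(\hat S)-f(S_0+\hat\xi_k)-f(S_0+\hat\xi_l)+f(S_0).$$
By (5.8), its absolute value is at most $Cu^2\|\hat\xi_k\|\|\hat\xi_l\|f(S_0)$. This proves (5.13).

Let $\hat V=\sum_k\hat\xi_k\hat\xi_k'$, and let $\hat S^{(1)},\hat S^{(2)}$ be the contributions of the two samples to $\hat S$. With $\mathbf I$ the identity matrix,
$$\sum_k\mathsf E\|\hat\xi_k\|^4\le C\Delta/u^4,\qquad \|\mathsf E\hat V-\mathbf I\|\le C\Delta/u^2,\qquad \|\mathsf E\hat S^{(l)}\|\le C\Delta/u.$$
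Applying (5.13) to the centered entries gives
$$\mathsf Ef(\hat S)\|\hat V-\mathbf I\|^2\le\frac{C\Delta}{mu^4},\qquad \mathsf Ef(\hat S)\|\hat S^{(l)}\|^2\le\frac{Cu^2}m .$$
By these bounds and (5.12), outside an event of probability $o(1/m)$, the inequality $\|\hat S\|^2\ge y+\epsilon$ implies that no summand is truncated, that $\|\hat V-\mathbf I\|\le\epsilon/(2y)$, and that $\|\hat S^{(l)}\|^2\le n_l/4$. In that case
$$T^2=\hat S'\Big(\hat V-\sum_{l=1}^2\hat S^{(l)}\hat S^{(l)\prime}/n_l\Big)^{-1}\hat S\ge\frac{\|\hat S\|^2}{\|\hat V\|}\ge y,$$
the matrix in parentheses being positive definite. This proves (5.11).

By (5.7), (5.11) and (5.10) with $J=\{i\}$,
$$\sum_i\mathsf P(T_i^2\ge y,\ \|\hat S_i\|^2<y+\epsilon)=\lambda(x)-\lambda(x+\epsilon)+o(1).$$
Thus the events $\{M_n\ge y\}$ and $\{\max_i\|\hat S_i\|^2\ge y+\epsilon\}$ differ with probability at most $C\epsilon+o(1)$. Apply (5.10) with $J=\{1,\dots,m\}$ and let $\epsilon\to0$. ∎

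### 5.4. Proof of Theorem 3.1

By (5.7) for normal data, $y_n(\alpha)=y_m(x_\alpha)+o(1)$, where $\lambda(x_\alpha)=-\log(1-\alpha)$. The first assertion follows from Theorem 2.1.

For plain groups, the projections $\Pi_{i,A}$ are continuous functions of $\Omega_{I_i}$, and
$$\omega'\Pi_{i,A}\,\omega\sim\operatorname{Beta}\big(|A|/2,(d-|A|)/2\big).\tag{5.14}$$
Hence the terms (2.2) are uniformly equicontinuous in $\Omega_{I_i}$ on the set of matrices with eigenvalues in $[c_0/2,2d]$.

By (A1), $V_{i1}+(n_1/n_2)V_{i2}-\Omega_{I_i}\to0$ in probability, at a rate that does not depend on $i$. Therefore $\mathsf E|\hat\theta_m-\theta_m|\to0$. The corrected critical value is $y_m(x_\alpha+2\log\theta_m)+o_{\mathsf P}(1)$, and Theorem 2.1 applies again. ∎

### 5.5. Proof of Theorem 3.2

(i) Let $\rho_i=\max_{v\in I_i}\log m_v/\log m$. By (5.14), one minus the $i$th term of $\theta_m$ lies between
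$$\mathsf P\Big(\operatorname{Beta}\big(\tfrac12,\tfrac{d-1}2\big)>1-\rho_i\Big)\quad\text{and}\quad 2^d\,\mathsf P\Big(\operatorname{Beta}\big(\tfrac{d-1}2,\tfrac12\big)>1-\rho_i\Big).$$
So $\theta_m\to1$ if and only if $\sum_i\rho_i=o(m)$. This is the stated condition, because $\sum_i\sum_{v\in I_i}\log m_v=\sum_vm_v\log m_v$.

(ii) Write $a(A)=\sum_{v\in A}a_v$. If $U\in\mathcal P_i$, then $1-h(I_i\setminus A)\le U(A)\le h(A)$. For a suitable $A$, this confines a beta variable to an interval of length at most $\iota_i$. Hence $\sum_i\iota_i=o(m)$ implies $\theta_m\to0$. The converse follows from the next lemma. ∎

**Lemma 5.3.** *For $\epsilon>0$ there is $c(\epsilon,d)>0$ such that, with $o(m)$ exceptions, $\iota_i\ge\epsilon$ implies $\mathsf P(U\in\mathcal P_i)\ge c(\epsilon,d)$.*

*Proof.* Since $\sum_{A\supset S}m_A\le2^dm_S$,
$$\sum_i\sum_{A,B\subset I_i}\frac{m_Am_B}{m_{A\cap B}\,m_{A\cup B}}\le\sum_{S:\,m_S\ge1}\frac1{m_S}\Big(\sum_{A\supset S}m_A\Big)^2\le8^dm.$$
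By Markov's inequality, all but $O(m/\log m)$ indices $i$ satisfy
$$h(A\cup B)+h(A\cap B)\le h(A)+h(B)+\ell/\log m\qquad\text{for all }A,B\subset I_i.\tag{5.15}$$
Fix such an $i$ with $\iota_i\ge\epsilon$. We use the averaging construction of Shapley (1971). For an ordering of $I_i$, let $a_v=h(S_v\cup\{v\})-h(S_v)$, where $S_v$ is the set of predecessors of $v$. These numbers are nonnegative and sum to one.

Apply (5.15) to $S_v$ and $(S_v\cap A)\cup\{v\}$, and sum over $v\in A$. This gives $a(A)\le h(A)+o(1)$. If $A$ is proper and nonempty and comes last in the ordering, then $a(A)=1-h(I_i\setminus A)\le h(A)-\epsilon$.

The average $\bar a$ over all orderings therefore satisfies $\bar a(A)\le h(A)-\epsilon/d!+o(1)$ for all proper nonempty $A$. So $\mathcal P_i$ contains every point of the unit simplex within $\ell^1$-distance $\epsilon/(2\,d!)$ of $\bar a$. The Dirichlet density is bounded below, and the lemma follows. ∎

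### 5.6. Proof of Theorem 3.3

Under (A4), take $Z=\sqrt{n_1}(\bar X-\bar Y)\sim N(\nu,\mathbf I)$, so that $Q_A=\|Z_A\|^2$. Bernstein's inequality gives
$$\max_i\|V_{i1}+(n_1/n_2)V_{i2}-\mathbf I\|=O_{\mathsf P}(u/\sqrt n).$$
Hence, for any means,
$$M_n=\{1+o_{\mathsf P}(u^{-2})\}\max_iQ_{I_i}.\tag{5.16}$$
The upper bound in (i) is the union bound. The lower bound follows from the next lemma.

**Lemma 5.4.** *Let the $Z_v$ be independent normal variables with variance one and arbitrary means. Uniformly over families of $M$ distinct $k$-sets, where $1\le M\le m$ and $k\le d$,*
$$\max_A\|Z_A\|^2\ge2\log M-k\ell-O_{\mathsf P}(1).$$

*Proof.* A random coloring shows that the variables can be split into $k$ classes so that $M'\ge Mk!/k^k$ of the sets meet every class. Keep only these sets.

For $v$ in the first class, let $M'_v$ be the number of sets containing $v$, and ignore those $v$ with $M'_v=0$. For $t\ge0$, the event
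$$Z_v^2\ge2\log(M'/M'_v)-\ell-2t$$
is either certain or has probability at least $ce^tM'_v/M'$. Since $\sum_vM'_v=M'$, one of these events occurs with probability at least $1-\exp(-ce^t)$.

Choose such a $v$, and repeat the argument in the next class with the $M'_v$ sets that contain it. The variables of that class are independent of the choice. After $k$ steps one set remains, and the lower bounds add up to $2\log M'-k\ell-2kt$. ∎

We turn to (ii). The projection of a regular family onto a set $C$ of classes has order $m^{g(C)}$ members. In particular, $g$ is subadditive on disjoint sets. Let $C_1,\dots,C_q$ be a partition as in the definition of $q$, and let $\mathcal G_l$ be the projection onto $C_l$. The union bound gives
$$\max_{A\in\mathcal G_l}Q_A\le2g(C_l)\log m+(|C_l|-2)\ell+O_{\mathsf P}(1).\tag{5.17}$$
Adding over $l$ proves the upper bound.

We claim that the reverse of (5.17) holds uniformly over subfamilies $\mathcal G\subset\mathcal G_l$ whose density is bounded below. A set meeting the classes $C\subset C_l$ lies in $O(m^{g(C_l)-g(C)})$ members of $\mathcal G$. So the function $h$ of the family $\mathcal G$ is at least $g(C)/g(C_l)-o(1)$ on that set.

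By subadditivity and the maximality of $q$, $g(C)+g(C_l\setminus C)>g(C_l)$ for every proper nonempty $C\subset C_l$. By Lemma 5.3, the index $\theta$ of $\mathcal G$ is bounded away from zero. If $|C_l|=1$, it equals one. Proposition 5.1 holds along every sequence of such families, so the claim follows.

Finally, $\prod_l|\mathcal G_l|\asymp m$, so the original family has density at least some $c>0$ in $\mathcal G_1\times\dots\times\mathcal G_q$. The members of $\mathcal G_1$ whose fibers have density at least $c/2$ form a subfamily of density at least $c/2$. Choose the one with the largest $Q_A$, and repeat within its fiber. Different blocks involve independent variables, so $q$ applications of the claim give the lower bound. ∎

### 5.7. Proof of Theorem 3.4

(i) We have $Q_A\ge(h(A)+\epsilon)u^2-o_{\mathsf P}(u^2)$. Apply Lemma 5.4 to the $m_A$ sets $I_i\setminus A$ with $A\subset I_i$. This gives
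$$\max_{i:\,A\subset I_i}Q_{I_i\setminus A}\ge(1-h(A))u^2-o_{\mathsf P}(u^2).$$
By (5.16), $M_n\ge(1+\epsilon-o_{\mathsf P}(1))u^2$, whereas $y_n(\alpha)=(1+o(1))u^2$.

(ii) Take both means zero under the null hypothesis. For the $i$th alternative, take
$$\mathsf EX=n_1^{-1/2}\operatorname{Cov}(X)\nu^i,\qquad \mathsf EY=-n_1^{1/2}n_2^{-1}\operatorname{Cov}(Y)\nu^i.$$
Then $\nu=\nu^i$, and the likelihood ratio is $L_i=\exp(\langle\nu^i,Z\rangle-\|\nu^i\|^2/2)$. We use the truncated second moment method of Ingster (1997). Let
$$\mathcal F_i=\{Q_A\le(h(A)-\epsilon/2)u^2\text{ for all nonempty }A\subset I_i\},\qquad \tilde L=\frac1{|J|}\sum_{i\in J}L_iI(\mathcal F_i).$$
Under the $i$th alternative, $\mathcal F_i$ has probability $1-o(1)$, uniformly in $i$. So $\mathsf E_0\tilde L\to1$.

If $I_i$ and $I_j$ are disjoint, then $\mathsf E_0L_iL_j=1$. If $A=I_i\cap I_j\ne\varnothing$, the factor of $L_j$ involving $Z_A$ is at most $e^{Q_A/2}$. The remaining factor has mean one and is independent of $Z_{I_i}$. Hence
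$$\mathsf E_0L_iL_jI(\mathcal F_i)\le m^{1-\epsilon/2}/m_A .$$
At most $m_A$ indices $j$ have $I_i\cap I_j=A$, so
$$\mathsf E_0\tilde L^2\le1+2^dm^{1-\epsilon/2}/|J|=1+o(1).$$
Thus $\tilde L\to1$ in $L^2$. The average of the $L_i$ dominates $\tilde L$ and has mean one, so it tends to one in $L^1$. The total variation distance between the null distribution and the mixture of the alternatives therefore tends to zero. ∎
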